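# Random individual prices for the resource allocation problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Center must meet a fixed demand for $m$ products from $n$ producers with unknown strongly convex costs. Once a year each producer responds to a price. We ask whether separate prices for separate producers can reach equilibrium in fewer years than one common price. At fixed $m$ and fixed accuracy, the best mechanisms with a common price take $\Theta(\log n)$ years, and so do the best deterministic mechanisms with individual prices. With random individual prices the optimal number of years is $\Theta(\log\log n)$. The constant in front of $\log\log n$ does not depend on the number of products. For fixed $m$, our upper and lower bounds also match in the accuracy.

## 1 Introduction

This paper studies how many rounds of price adjustment are needed to allocate production among many producers. Each round, called a year, ends with every producer reporting the output that maximizes its profit at its current price.

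In the Walrasian mechanism all producers face the same price. The Center adjusts it by dichotomy for one product [2], or by cutting planes for several [3, 4]. The number of years is then logarithmic in $n$ and in the accuracy. Nesterov and Shikhman [5] gave each producer its own price and obtained the rate $O(1/\sqrt t)$. For strongly convex costs, Ivanova, Dvurechensky, Gasnikov and Kamzolov [1] improved this to $O(1/t)$ and $O(1/t^2)$. They motivate individual prices by remarking that dichotomy and ellipsoids suit economies with few producers. However, their own bounds on the number of years are polynomial in $n$.

So can individual prices beat a common price in a large economy at all? We show that they can, by an exponential margin in $n$, provided they are random. For fixed $m$ and fixed accuracy the comparison is as follows.

| Prices | Number of years |
|---|---|
| Accelerated composite method [1] | $O(n)$ |
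| Common, deterministic or random | $\Theta(\log n)$ |
| Individual, deterministic | $\Theta(\log n)$ |
| Individual, random | $\Theta(\log\log n)$ |

We borrow several ideas. The control variate and its variance bound come from SVRG [6], and the recovery of an allocation from cuts comes from [7]. The closest result we know in optimization is that of Song, Jiang and Ma [8], who minimize an average of $n$ smooth convex functions to accuracy $O(1/n)$ with $O(n\log\log n)$ gradient evaluations. Their queries are sequential, so each would take a year here. In parallel convex optimization [9], every query reveals the gradient of the whole objective, whereas ours reveals one summand.

A $\log\log n$ law is also known for the number of passes needed to find the median of a randomly ordered stream [10, 11]. Our main lower bound adapts the tree pointer jumping construction used in [11]. The Center has unlimited memory, so we hide each pointer by sharing it among many producers.

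Section 2 defines the model. Section 3 treats the cutting plane method, Section 4 the method with random prices, and Section 5 the lower bounds. All proofs are in the Appendix.

## 2 Problem statement

Producer $k$ has a cost function $f_k:\mathbb R^m_+\to\mathbb R$ that is continuous, nondecreasing in each variable and $\mu$-strongly convex. We do not assume differentiability. For a demand $c\in\mathbb R^m_+$, the resource allocation problem is
$$(P)\qquad f^*=\min\Big\{f(x)=\sum_{k=1}^n f_k(x_k):\ \sum_{k=1}^n x_k\ge c,\ x_k\ge0\Big\}.$$
Let $\psi_k(p)=\max_{x\ge0}\{\langle p,x\rangle-f_k(x)\}$, and let $x_k(p)$ be the maximizer. Then $\nabla\psi_k=x_k$ is $1/\mu$-Lipschitz and $x_k(0)=0$. The dual problem
$$(D)\qquad \Phi(\pi)=\sum_{k=1}^n\psi_k(\pi)-\langle c,\pi\rangle\to\min_{\pi\ge0}$$
has value $-f^*$. We write $G=\Phi+f^*$ for the dual gap and $g=\nabla\Phi=\sum_kx_k-c$ for the excess supply. The Center knows $n,m,c,\mu$, and a number $P$ such that $(D)$ has a solution $\pi^*\in[0,P]^m$.

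In each year a *mechanism* chooses prices $p_1,\dots,p_n\in\mathbb R^m_+$, using earlier answers and random bits, and observes all $x_k(p_k)$. It is *Walrasian* if $p_1=\dots=p_n$ in every year. We count years and do not count the Center's computations. A pair $(\hat x,\hat\pi)\ge0$ is an *$\varepsilon$-solution* if
$$f(\hat x)-f^*\le\varepsilon,\qquad P\Big\|\Big[c-\sum_k\hat x_k\Big]_+\Big\|_1\le\varepsilon,\qquad G(\hat\pi)\le\varepsilon .$$
Our bounds use the quantities
$$\rho=\frac{\mu\varepsilon}{P^2}\in(0,n],\qquad \Lambda=\ln\frac{\ln(2+n)}{\ln(2+\rho)} .$$

**Remark 1.** The methods of [1] are deterministic mechanisms in this sense. Their dual objective depends on all the individual prices. Replacing these by the lowest price of each product does not increase that objective, and turns it into $\Phi$.

For the upper bounds we choose units in which $\mu=1$ and $Q=[0,2P]^m$ has diameter $1$. Then $\varepsilon=\rho/(4m)$. Put $S(\Delta)=\{u\in Q:G(u)\le\Delta\}$. By convexity,
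$$\pi^*+\theta\,(S(\Delta)-\pi^*)\subseteq S(\theta\Delta),\qquad 0\le\theta\le1. \tag{1}$$
We call a polytope $H$ a *$\Delta$-localizer* if
$$H\subseteq S(\Delta)\quad\text{and}\quad S(\Delta/4)\subseteq 2H-H,$$
where sums of sets are Minkowski sums. Such a polytope has nonempty interior.

**Lemma 1.** *The cube $Q$ is an $n$-localizer. For all $u,z\in Q$,*
$$\sum_k\|x_k(u)-x_k(z)\|^2\le4\,(G(u)+G(z)).$$

By John's theorem [12], $H$ contains an ellipsoid whose $m$-fold dilation about its center contains $H$. Denote the center by $z$ and the semi-axes by $1/2\ge r_1\ge\dots\ge r_m$. *John coordinates* have origin $z$ and these semi-axes as unit vectors. If $\mathbb B$ is the unit ball in these coordinates, then
$$\mathbb B\subseteq H\subseteq m\mathbb B,\qquad S(\Delta/4)\subseteq3m\mathbb B. \tag{2}$$
Inner products, and lengths called Euclidean, always refer to the original coordinates.

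## 3 Cutting plane method

The method in this section is essentially classical [7, 14]. We give a version that starts from a localizer, since it is the last stage of our mechanism.

A *run* on a convex body $K\subseteq Q$ repeats one step. The Center announces the centroid $u$ of $K$ to all producers and replaces $K$ by $\{v\in K:\langle g(u),v-u\rangle\le0\}$. The run stops if $g(u)=0$. Put $T(\tau)=\lceil3m\ln(64m^{3/2}/\tau)\rceil$.

> **Cutting plane method for the resource allocation**
>
> **Input:** accuracy $\varepsilon$ and a $\Delta$-localizer $H$, with its John coordinates.
>
> 1. Make a run of $T\big(\varepsilon/(\varepsilon+\Delta)\big)$ years on $K_0=\{v\in Q:\|v\|_\infty\le64m\}$.
> 2. Make a run of $T(1/4)$ years on each set $K_i^\pm=\{v\in K_0:\pm v_i\ge32m\}$, $1\le i\le m$, that has nonempty interior.
> 3. Find convex weights $\lambda_u$ on the announced prices such that $\sum_u\lambda_u\langle g(u),u-v\rangle\le\varepsilon$ for all $v\in Q$.
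> 4. Return $\hat\pi=\sum_u\lambda_uu$ and $\hat x_k=\sum_u\lambda_ux_k(u)$.

**Theorem 1.** *The weights in step 3 exist, and the method returns an $\varepsilon$-solution in $O\big(m^2\log(2m)+m\log(1+\Delta/\varepsilon)\big)$ years.*

For $H=Q$ step 2 is empty, and we recover the usual bound $O(m\log(2mn/\rho))$.

## 4 Random price method for the resource allocation problem

Individual prices allow the Center to try many prices in one year. Suppose it knows all the answers $x_k(z)$ at a benchmark price $z$. A *survey* of a finite list of oriented segments in $Q$ takes one year.

For each producer independently, the Center draws a segment $[u,u']$ with probability $\alpha_{uu'}$ proportional to its Euclidean length. It offers that producer a uniformly random point $p_k$ of the segment. It then computes
$$F(u,u')=\Big\langle g(z)+\frac1{\alpha_{uu'}}\sum_{k\text{ assigned to }[u,u']}\big(x_k(p_k)-x_k(z)\big),\ u'-u\Big\rangle,$$
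with the convention $F(u,u)=0$.

**Lemma 2.** *Let $G(z)\le\Delta$ and $\eta>0$, and let the segments have total Euclidean length at most $\ell$. With probability at least $1-4\ell^2/(\eta^2\Delta)$, every segment of the list satisfies*
$$|F(u,u')-(G(u')-G(u))|\le\eta\,(\Delta+G(u)+G(u')). \tag{3}$$

The mechanism uses surveys to shrink a localizer.

> **Random price method for the resource allocation**
>
> **Input:** accuracy $\varepsilon$ and failure probability $\delta\in(0,1)$.
>
> Set $H=Q$, $\Delta=n$ and $\Delta_*=\max\{(80m^2)^{20m},(16/\delta)^2,\varepsilon\}$. While $\Delta>\Delta_*$, perform a *phase*:
>
> 1. Put $q=\Delta^{1/(20m)}$ and pass to John coordinates. Call axis $i$ *long* if $r_i>q^{-7m^2}$, and *short* otherwise. Take the lattice with spacing $q^{-2}$ on long axes and $q^{-m-1}$ on short axes. Let $U$ be its set of points in $Q\cap3m\mathbb B$. A *fibre* is a class of points of $U$ with the same long coordinates.
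> 2. In the first year, announce $z$ to all producers.
> 3. In the second year, survey all segments joining two points of a common fibre, obtaining $F_1$. In each fibre choose a *base point* $b$ minimizing $\max_uF_1(u,b)$, where $u$ ranges over the fibre.
> 4. In the third year, survey the segments $[z,b]$, obtaining $F_2$. For $u$ in the fibre of $b$, put $V(u)=F_2(z,b)+F_1(b,u)$. Define $H_s=\operatorname{conv}\{u\in U:V(u)\le\min_UV+2s\}$.
> 5. Put $s_1=\Delta/q$ and $s_2=\Delta/q^m$. Suppose there are no long axes, or the projection of $H_{s_2}$ on the long axes has width at least $1/q$ in every direction, in John coordinates. Then take $s=s_2$ and call the phase *bold*. Otherwise take $s=s_1$ and call it *cautious*.
> 6. Replace $H$ by $H_s$ and $\Delta$ by $4s$.
>
> Finally, apply the cutting plane method to $H$.

The steps have an economic interpretation. The first year records each producer's output at a benchmark price. The next two are price experiments, in which the Center uses only each producer's *change* of output. This removes the permanent differences between producers.

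By Lemma 1, the squared changes sum to $O(\Delta)$ at prices with gap $O(\Delta)$. The market therefore behaves as if only $\Delta$ of its producers were marginal, and the sampling error is of order $\sqrt\Delta$. This lets the Center replace $\Delta$ by a smaller power of $\Delta$, while a cut only divides it by a constant.

The two kinds of axes separate $m$ from $n$. Short axes can be surveyed finely at little cost, because their segments have little total length. Long axes get a coarse lattice. If it proves too coarse, the set of good prices has become thin in a long direction, and this can happen only a limited number of times.

**Lemma 3.** *Suppose a phase starts from a $\Delta$-localizer. With probability at least $1-8\Delta^{-1/2}$ both of the following hold.*

1. *The phase ends with a $4s$-localizer.*
2. *If it is cautious and has $d$ long axes, then $S(s_2)$ contains no $d$-dimensional Euclidean ball of radius $1/q$.*

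**Theorem 2.** *With probability at least $1-\delta$, the random price method returns an $\varepsilon$-solution within*
$$O\Big(\Lambda+m^2\log(2m)+m\log\frac{2+1/\rho}{\delta}\Big)$$
*years. The implied constant is absolute.*

We halt the method if it exceeds this bound or if $H$ degenerates. The condition in step 3 of the cutting plane method involves only exact answers, so the Center can verify its own success.

**Remark 2.** Fix $m$, $\delta$ and $\gamma\in(0,1)$, and let $\rho=n^\gamma$. Then the number of years is bounded independently of $n$. By the next theorem, a Walrasian mechanism needs order $\log n$ years for the same task.

## 5 Lower bounds

The lower bounds apply even if the Center only has to find a good price.

**Theorem 3.** *There are absolute constants $a,a'>0$ with the following property. Fix $m,n,\mu,P$ and $\rho\in(0,n]$. Suppose that on every economy a mechanism returns, within $N$ years and with probability at least $2/3$, a price with $G(\hat\pi)\le\varepsilon$. Then*
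$$N\ge a\big(\Lambda+\log(2+1/\rho)\big)-a'.$$
*If the mechanism is Walrasian or deterministic, then*
$$N\ge a\log(n/\rho)-a'.$$

For fixed $m$, Theorems 1–3 determine the optimal number of years up to constant factors and an additive constant. It is
$$\log\frac{\log(2+n)}{\log(2+\rho)}+\log\Big(2+\frac1\rho\Big)$$
with random individual prices. It is $\log(n/\rho)$ if the prices must be common or must be deterministic.

## Conclusion

Individual prices can shorten the search for equilibrium, but only in combination with randomization. The dependence on the number of producers then falls from $m\log n$, the bound for cutting planes, to the optimal $\log\log n$.

Unlike the methods of [1, 5], our mechanism has the Center assign the prices, and it requires heavy computation there. We have not optimized the constants. Our bound improves on cutting planes only when $\log n$ is large compared with $m\log(2m)$, and we do not know whether the additive term $m^2\log(2m)$ is necessary.

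## References

1. A. Ivanova, P. Dvurechensky, A. Gasnikov, D. Kamzolov. Composite optimization for the resource allocation problem. arXiv:1810.00595.
2. A. Ivanova, A. Gasnikov, E. Nurminski, E. Vorontsova. Walrasian equilibrium and centralized distributed optimization from the point of view of modern convex optimization methods on the example of resource allocation problem. arXiv:1806.09071.
3. E. Friedman, S. Oren. The complexity of resource allocation and price mechanisms under bounded rationality. *Economic Theory*, 1995.
4. R. Paes Leme, S. C. Wong. Computing Walrasian equilibria: fast algorithms and structural properties. arXiv:1511.04032.
5. Yu. Nesterov, V. Shikhman. Dual subgradient method with averaging for optimal resource allocation. *European J. Oper. Res.*, 2018.
6. R. Johnson, T. Zhang. Accelerating stochastic gradient descent using predictive variance reduction. NIPS, 2013.
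7. A. Nemirovski, S. Onn, U. Rothblum. Accuracy certificates for computational problems with convex structure. *Math. Oper. Res.*, 2010.
8. C. Song, Y. Jiang, Y. Ma. Variance reduction via accelerated dual averaging for finite-sum optimization. NeurIPS, 2020.
9. A. Nemirovski. On parallel complexity of nonsmooth convex optimization. *J. Complexity*, 1994.
10. S. Guha, A. McGregor. Stream order and order statistics: quantile estimation in random-order streams. *SIAM J. Comput.*, 2009.
11. A. Chakrabarti, G. Cormode, A. McGregor. Robust lower bounds for communication and stream computation. STOC, 2008.
12. F. John. Extremum problems with inequalities as subsidiary conditions. *Courant Anniversary Volume*, 1948.
13. B. Grünbaum. Partitions of mass-distributions and of convex bodies by hyperplanes. *Pacific J. Math.*, 1960.
14. A. Nemirovski, D. Yudin. *Problem Complexity and Method Efficiency in Optimization.* Wiley, 1983.

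## Appendix

**Proof of Lemma 1.** For $u\in Q$ we have $\psi_k(u)\le\psi_k(0)+1/2\le\psi_k(\pi^*)+1/2$ and $\langle c,u\rangle\ge0$. Since $g(\pi^*)\ge0$,
$$\langle c,\pi^*\rangle\le\sum_k\langle x_k(\pi^*),\pi^*\rangle\le n\|\pi^*\|^2\le n/4 .$$
Thus $G\le n$ on $Q$, which gives the first claim.

Each $\psi_k$ is convex with a $1$-Lipschitz gradient, so
$$\tfrac12\|x_k(u)-x_k(\pi^*)\|^2\le\psi_k(u)-\psi_k(\pi^*)-\langle x_k(\pi^*),u-\pi^*\rangle .$$
The right sides sum to $G(u)-\langle g(\pi^*),u-\pi^*\rangle\le G(u)$. Apply this to $u$ and to $z$, and use $\|v-w\|^2\le2\|v\|^2+2\|w\|^2$. ∎

**Proof of Theorem 1.** Let $\Gamma(v)=\max_u\langle g(u),v-u\rangle$, the maximum being over all announced prices. We claim that $\Gamma\ge-\varepsilon$ on $Q$. This is clear if some $g(u)=0$, so assume otherwise.

By Grünbaum's inequality [13], a cut through the centroid keeps at most a fraction $1-1/e$ of the volume. In John coordinates, $\operatorname{vol}K_0\le(128m)^m$ and $\operatorname{vol}H\ge(2/\sqrt m)^m$. Hence no translate of $\tau H$ survives a run of $T(\tau)$ years. We also use
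$$\langle g(u),y-u\rangle\le G(y)-G(u). \tag{4}$$
In particular, $\Gamma\le\Delta$ on $H$ and $\Gamma(\pi^*)\le0$.

Suppose that $\Gamma(v)<-\varepsilon$ for some $v\in Q$. If $v\in K_0$, put $\tau=\varepsilon/(\varepsilon+\Delta)$. By convexity, $\Gamma\le0$ on $(1-\tau)v+\tau H\subseteq K_0$. This set survives the first run, a contradiction.

Now let $v\notin K_0$. By (1) and (2), $\pi^*\in3m\mathbb B$ and $S(\Delta)\subseteq21m\mathbb B$. The segment $[\pi^*,v]$ contains a point $v'$ with $\|v'\|_\infty=64m$ and $\Gamma(v')\le0$. Then $\frac34v'+\frac14H$ lies in some $K_i^\pm$. Every price $u$ announced in the run on that set has $G(u)>\Delta$. By (4), $\langle g(u),y-u\rangle<0$ for all $y\in H$. So $\frac34v'+\frac14H$ survives that run, again a contradiction.

The claim and the minimax theorem give the weights. Put $\beta=\|[c-\sum_k\hat x_k]_+\|_1$. Since $\Phi(u)+f(x(u))=\langle g(u),u\rangle$, convexity gives
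$$\Phi(\hat\pi)+f(\hat x)\le\sum_u\lambda_u\langle g(u),u\rangle\le\varepsilon+\min_{v\in Q}\Big\langle\sum_k\hat x_k-c,\,v\Big\rangle=\varepsilon-2P\beta .$$
Also $\Phi(\hat\pi)\ge-f^*$, and the definition of $\Phi(\pi^*)$ gives $f(\hat x)\ge f^*-P\beta$. Therefore $f(\hat x)-f^*\le\varepsilon$ and $G(\hat\pi)+P\beta\le\varepsilon$. The number of years is at most $T(\varepsilon/(\varepsilon+\Delta))+2mT(1/4)$. ∎

**Proof of Lemma 2.** Put $p(t)=u+t(u'-u)$. Then
$$\mathbb E F(u,u')=\int_0^1\langle g(p(t)),u'-u\rangle\,dt=G(u')-G(u).$$
The producers' contributions are independent, and $\alpha_{uu'}\ge\|u'-u\|/\ell$. By Lemma 1 and convexity of $G$,
$$\operatorname{Var}F(u,u')\le\frac{\|u'-u\|^2}{\alpha_{uu'}}\int_0^1\sum_k\|x_k(p(t))-x_k(z)\|^2dt\le4\ell\,\|u'-u\|\,(\Delta+G(u)+G(u')).$$
By Chebyshev's inequality, (3) fails with probability at most $4\ell\|u'-u\|/(\eta^2\Delta)$. Sum over the list. ∎

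**Proof of Lemma 3.** Throughout, $q\ge80m^2$. Balls and widths refer to John coordinates unless they are called Euclidean.

*Step 1: the surveys are accurate.* There are at most $(6mq^2+1)^m\le q^{3m}$ fibres, and $|U|\le(6mq^{m+1}+1)^m\le q^{3m^2}$. A segment within a fibre has Euclidean length at most $6mq^{-7m^2}$. So the first survey has total length at most $1$, and the second at most $q^{3m}$.

Take $\eta=q^{-m-1}$. By Lemma 2, (3) holds in both surveys except with probability
$$4(1+q^{6m})\,q^{2m+2}/q^{20m}\le8\Delta^{-1/2}.$$
Assume from now on that it holds.

*Step 2: $V$ approximates $G$.* Let $u^\circ$ minimize $G$ on a fibre with base point $b$. By (3), $F_1(u,u^\circ)\le\eta(\Delta+2G(u^\circ))$ for all $u$ in the fibre. By the choice of $b$, the same bound holds for $F_1(u^\circ,b)$. Applying (3) again,
$$(1-\eta)G(b)\le(1+3\eta)G(u^\circ)+2\eta\Delta .$$
Hence $G(b)\le2G(u)+\Delta$ for every $u$ in the fibre.

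Put $\hat G=V+G(z)$. For $u\in U$ and $s\ge s_2$,
$$|\hat G(u)-G(u)|\le\eta\,(3\Delta+2G(b)+G(u))\le5\eta\,(\Delta+G(u))\le\frac{s+G(u)}{16}.$$
Let $\gamma=\min_UG$. Then $-s/16\le\min_U\hat G\le(17\gamma+s)/16$. It follows that
$$U\cap S(s)\subseteq H_s\subseteq S\big(\tfrac{17}{15}(\gamma+2s)\big). \tag{5}$$

*Step 3: thick sets.* Call a compact convex set $K\subseteq Q\cap3m\mathbb B$ *thick* if it contains a ball of radius $q^{-m}/2$ and its projection on the long axes has all widths at least $1/(4q)$. The second condition is void if there are no long axes. We claim that a thick set satisfies
$$K_U:=\operatorname{conv}(U\cap K)\ne\emptyset,\qquad K\subseteq2K_U-K_U. \tag{6}$$

By John's theorem, the projection of $\frac16K$ contains a ball of radius $1/(48mq)\ge\frac12\sqrt m\,q^{-2}$. Also, $\frac16K$ contains a ball of radius $q^{-m}/12\ge\frac12\sqrt m\,q^{-m-1}$. Therefore every translate of $\frac13K=\frac16K+\frac16K$ contains a lattice point: use the first summand to adjust the long coordinates and the second to adjust the short ones.

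For $v\in K$, apply this to $\frac23v+\frac13K\subseteq K$. We obtain $K\subseteq\frac32K_U-\frac12K$. Substituting this inclusion into itself gives $K\subseteq\frac32K_U-\frac34K_U+\frac14K$. Comparing support functions proves (6).

*Step 4: the new localizer.* For $0<s\le\Delta/4$, (1) and (2) show that $S(s)$ lies in $Q\cap3m\mathbb B$ and contains a ball of radius $s/\Delta$. In particular $S(s_1)$ is thick, so $\gamma\le s_1$.

Suppose the phase is bold, and put $\tau=\frac{17}{15}(\gamma+2s_2)$. Then $s_2/2\le\tau/4\le s_1$. By (1) and (5), $S(\tau/4)$ contains a translate of $\frac14H_{s_2}$, so it is thick. Hence $\gamma\le\tau/4$, which gives $\gamma\le s_2$. Now $\tau/4\le s_2$, so $S(s_2)$ is thick as well.

In either kind of phase, then, $S(s)$ is thick and $\gamma\le s$ for the chosen $s$. By (5) and (6), $H_s\subseteq S(4s)$ and $S(s)\subseteq2H_s-H_s$. This proves the first assertion.

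*Step 5: cautious phases.* Suppose the projection of $S(s_2)$ has all widths at least $3/q$. Then $S(s_2)$ is thick and lies in $2H_{s_2}-H_{s_2}$. The widths of the latter set are three times those of $H_{s_2}$, so the phase is bold.

Thus, in a cautious phase, the projection of $S(s_2)$ has width less than $3/q$ along some direction $e$. Suppose $S(s_2)$ contains a $d$-dimensional Euclidean ball of radius $1/q$. That ball has a diameter whose vector of long coordinates is a multiple of $e$, since this imposes only $d-1$ linear conditions. The long part of this diameter has Euclidean length less than $3r_1/q\le3/(2q)$. Its short part has Euclidean length at most $6mq^{-7m^2}\le1/(2q)$. So the diameter is shorter than $2/q$, a contradiction. ∎

**Proof of Theorem 2.** Each phase divides $\Delta$ by at least $4$. So at most one phase starts in each interval $(4^i\Delta_*,4^{i+1}\Delta_*]$, $i\ge0$. By Lemmas 1 and 3, the conclusions of Lemma 3 hold in all phases except with probability $\sum_i8\cdot2^{-i}\Delta_*^{-1/2}\le\delta$. Assume that they hold.

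A bold phase replaces $\Delta$ by $4\Delta^{19/20}\le\Delta^{39/40}$. Since $\Delta_*^2\ge2+\rho$, there are $O(1+\Lambda)$ bold phases.

Fix $d\in\{1,\dots,m\}$. Consider the first cautious phase with $d$ long axes, with parameters $\Delta,q,s_2$. Consider also any later phase with $d$ long axes, with parameters $\Delta',q'$. We claim that
$$\ln\Delta'>\frac{\ln\Delta}{7m^2}.$$
This is clear if $\Delta'>s_2=\Delta^{19/20}$. Otherwise the later localizer lies in $S(s_2)$ and contains a $d$-dimensional Euclidean ball of radius $(q')^{-7m^2}$. Lemma 3 then gives $(q')^{-7m^2}<1/q$, which is the claim.

Every phase multiplies $\Delta$ by at most $4/q\le q^{-1/2}$. It therefore multiplies $\ln\Delta$ by at most $1-1/(40m)$. So each $d$ accounts for at most $1+40m\ln(7m^2)$ cautious phases, and there are $O(m^2\log(2m))$ in total.

A phase takes at most three years. At the end $\Delta\le\Delta_*$, and
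$$\log(1+\Delta_*/\varepsilon)=O\Big(m\log(2m)+\log\frac{2+1/\rho}{\delta}\Big).$$
Theorem 1 completes the proof. ∎

**Proof of Theorem 3.** Choose units with $\mu=P=1$, so that $\varepsilon=\rho$. It suffices to treat $m=1$. Further products can be added with known separate quadratic costs, which give no information and can only increase the gap.

We specify producers by supply curves on $[0,1]$, continued with slope $1$ beyond $1$. Any nondecreasing $1$-Lipschitz curve $x$ with $x(0)=0$ is admissible. Indeed, it is the best response for the increasing $1$-strongly convex cost
$$f(y)=\int_0^y\min\{p:x(p)\ge t\}\,dt .$$

*Part 1: the logarithmic bounds.* We use nested intervals, in the manner of [14]. Let $I_0=[0,1]$. Let $I_{j+1}$ be the second or fourth closed fifth of $I_j$, according to a bit $\omega_{j+1}$. Put $h_j=5^{-j-1}$.

A producer of *depth* $d$ supplies $1/5+\sigma_d(p)$. Here $\sigma_d$ equals $-h_j$ and $h_j$ at the left and right ends of $I_j$ for each $j\le d$. It vanishes on the middle three fifths of $I_d$ and is linear in between. These curves are admissible. The demand is $n/5$. We use two facts.

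(i) If $p\notin I_j$ and $d\ge j$, then $\sigma_d(p)$ is determined by $\omega_1,\dots,\omega_j$ and does not depend on $d$.

(ii) Let the largest depth be $D\ge1$, attained by $n'$ producers. The midpoint of $I_D$ is an equilibrium, and $|g|\ge n'h_D$ outside $I_D$. The two candidates for $I_D$ are $5^{-D}$ apart. So every price has gap at least $n'25^{-D}/10$ for one of the two values of $\omega_D$.

Take independent uniform bits and $D=8N+1$. For a Walrasian mechanism, give all producers depth $D$. For a general mechanism, give one producer depth $D$ and the others depth $0$. In both cases a year reveals only $\sigma_D(p)$ at one price $p$.

After each query, disclose further bits in order until $p\notin I_j$ or $j=D$. By (i), the disclosed bits determine the answer. Each new bit excludes $p$ with probability at least $1/2$, so at most two bits are disclosed per year on average. Thus $\omega_D$ is disclosed with probability at most $2N/D<1/4$. Otherwise it remains uniform.

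If $\rho<n'25^{-D}/10$, then by (ii) the success probability is at most $\frac14+\frac34\cdot\frac12<\frac23$. Hence $\rho\ge n'25^{-8N-1}/10$, where $n'=n$ for Walrasian mechanisms and $n'=1$ in general.

For a deterministic mechanism, begin with all producers *active*. In year $t$, choose $\omega_t$ so that at most half of the active producers are offered a price in $I_t$. Give those producers depth $t-1$ and deactivate them. By (i), we can answer the remaining active producers consistently with every depth at least $t$. After $N$ years at least $n2^{-N}$ are active. Give them depth $N+1$. Both values of $\omega_{N+1}$ agree with the history, so (ii) gives $\rho\ge n\,50^{-N}/250$.

*Part 2: the economy for the bound in $\Lambda$.* For an integer $D\ge1$, put
$$R=32D^2,\qquad J=R^D,\qquad \nu_D=100J^3\lceil1+\rho\rceil,\qquad \nu_j=\nu_{j+1}^3\quad(0\le j<D).$$
We show that $N\ge D$ whenever $n\ge\sum_j\nu_j$. Since $\ln\sum_j\nu_j=O(9^D\ln(2+\rho))$, this gives $N\ge\Lambda/\ln9-O(1)$. Together with Part 1, it proves the theorem.

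Take the complete ordered $R$-ary tree of depth $D$. For a node $w$ of depth $j$, let $\iota(w)\in\{1,\dots,R^j\}$ be its position within its level. Each inner node $w$ points to a uniformly random child $\theta(w)$, independently of the other nodes. Let $v_0$ be the root, and put $v_{j+1}=\theta(v_j)$.

Form disjoint groups of producers, where group $j$ has $\nu_j$ members. The remaining producers supply nothing on $[0,1]$. For each node $w$ of depth $j<D$, give each member $k$ of group $j$ a bit $\xi_{kw}$. Independently for each node, choose these bits uniformly subject to
$$\sum_k\xi_{kw}=\frac{\nu_j}2-\zeta_w,\qquad \zeta_w=2\nu_{j+1}\,\iota(\theta(w))\le2\nu_{j+1}J\le\frac{\nu_j}4 .$$
For leaves put $\xi_{kw}=0$.

At the price $i/J$, $1\le i\le J$, a member $k$ of group $j$ supplies
$$\frac{2\iota(w)+\xi_{kw}}{3J},$$
where $w$ is the depth-$j$ ancestor of leaf $i$. It supplies $0$ at price $0$, and its curve is linear between these prices. Consecutive increments lie in $[0,1/J]$, so the curve is admissible.

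At $\pi^*=\iota(v_D)/J$ the total supply telescopes to
$$c=\frac1{3J}\Big(2\nu_0+\frac12\sum_{j<D}\nu_j\Big).$$
This number is not random, and we take it as the demand. Each member of group $D$ supplies $2p/3$ on $[0,1]$, so $G(\pi)\ge\nu_D(\pi-\pi^*)^2/3$. Since $\rho<\nu_D/(12J^2)$, a price with gap at most $\rho$ is at distance less than $1/(2J)$ from $\pi^*$. It therefore identifies the leaf $v_D$.

Each answer is determined by at most two of the producer's bits. We let the mechanism inspect those bits.

*Part 3: a quarter of the bits reveals little.* List the bits of each inner node in the order in which they are first inspected. By symmetry, we may generate this list in advance as a uniformly random arrangement. For a node of depth $j$, call its first $\nu_j/4$ entries the *prefix*.

Modify the experiment as follows. Draw each prefix as if $\zeta_w=0$, and then complete it uniformly to the correct total. Completion is possible because $\zeta_w\le\nu_j/4$. In the modified experiment, the prefixes are independent of the pointers.

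Fix the pointers. Given the earlier entries of a prefix, let $y$ and $y_0$ be the original and modified probabilities that the next entry is $1$. Then $y_0\in[1/4,3/4]$ and $|y-y_0|\le4\zeta_w/(3\nu_j)$. The Kullback–Leibler divergence for this entry is at most $(y-y_0)^2/(y_0(1-y_0))$. By the chain rule, the divergence for the whole prefix is at most
$$\frac{3\zeta_w^2}{\nu_j}\le\frac{12J^2}{\nu_D}.$$
There are at most $J$ inner nodes, and the completions have the same conditional law in both experiments. By Pinsker's inequality, the experiments differ in total variation by at most $\sqrt{6J^3/\nu_D}\le1/4$.

*Part 4: one pointer per year.* Work in the modified experiment, and let the mechanism run for $D-1$ years. Call an inner node *open* once an entry beyond its prefix has been inspected, and then disclose its pointer. Given the history, the pointers of unopened nodes remain independent and uniform. Group $j$ has at most $2D\nu_j$ bits inspected, so at most $8D$ nodes of each depth are ever opened.

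Let $E_j$ be the event that $v_j$ is not open at the end of year $j$. The event $E_0$ is certain. For $1\le j\le D-1$, condition on the mechanism's random bits, the history through year $j-1$, and the node $v_{j-1}$. This determines the prices of year $j$, and hence which nodes are open at its end. On $E_{j-1}$, the node $v_j$ is still uniform among $R$ children. Therefore $\Pr(E_{j-1}\setminus E_j)\le8D/R$.

On $E_{D-1}$, the final guess of $v_D$ is correct with probability at most $1/R$. So the success probability in the modified experiment is at most
$$\frac{8D(D-1)+1}{R}\le\frac14 .$$
In the original experiment it is at most $1/2<2/3$. Hence $N\ge D$. ∎
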